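\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\biboptions{comma,square,sort&compress}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{Remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\mS}{\mathbf{S}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Pk}{\mathcal{P}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Rad}{Rad}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
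\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{frontmatter}
\title{The Min-Max Regret of Online Regression on Every Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The last-step min-max algorithms of Forster~\cite{Forster} and of Moroshko and Crammer~\cite{MC} solve one round of online regression at a time. We determine the value of the whole game up to a universal constant factor. The labels lie in $[-1,1]$, the inputs are arbitrary and given in advance, and the competitors are the linear functions in any symmetric convex set, or with any squared-norm penalty. The min-max regret is then of order $\ln\E\exp((T-L^*)/2)$, where $L^*$ is the loss of the best competitor on $T$ independent random signs. One algorithm attains this order in all these cases, in polynomial time given a convex optimization oracle. Its regret is also optimal up to a constant factor for every class, convex or not, with values in $[-1/2,1/2]$. For ridge regression and for unpenalized least squares we also find the leading constant, and attain it with a weighted last-step min-max algorithm. Finally, we apply the results to competitors that change over time.
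\end{abstract}
\end{frontmatter}

\section{Introduction}

In online regression a learner predicts real labels $y_1,\dots,y_T$, one after the other, from inputs $\x_1,\dots,\x_T\in\R^d$, and pays the squared error of each prediction. Its regret is the amount by which its total loss exceeds that of the best competitor in hindsight. The basic quantity of the problem is the min-max regret $V$, the smallest regret that can be guaranteed against all bounded labels. It depends on the class of competitors and on the sequence of inputs, called the design.

Forster~\cite{Forster} replaced this game by a one-round game, in which the current round is treated as the last. Moroshko and Crammer~\cite{MC} added weights to the one-round game and obtained refined upper bounds. Neither analysis tells how far the result is from $V$ on a given design. Bartlett et al.~\cite{BKMTW} solved the full game for unconstrained linear competitors, provided the design satisfies a compatibility condition. For the absolute loss and the logarithmic loss, the value of the game is given for every design and class by a single average, the Rademacher complexity and the Shtarkov sum respectively~\cite{CBL,Shtarkov}. We know of no earlier formula of this kind for the squared loss.

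We give such a formula, valid up to a universal constant $C$. Let $L^*(\eps)$ be the loss of the best competitor when the labels $\eps$ are independent random signs. For every design and every symmetric convex set of weight vectors, bounded or not,
\[
2\ln Z\;\le\;V\;\le\;C\ln Z,\qquad\text{where}\quad Z=\E\exp\Big(\frac{T-L^*(\eps)}{2}\Big).
\]
The same holds when the constraint is replaced by any squared-norm penalty (Theorem~\ref{thm:main}). No logarithmic factor is lost, which matters here because the regret itself is often logarithmic. In particular, the order of the inputs affects $V$ by at most a constant factor. The upper bound is attained by an algorithm that averages over a log-concave distribution. The same algorithm is optimal up to a constant factor for arbitrary non-linear classes with values in $[-1/2,1/2]$ (Theorem~\ref{thm:bounded}).

For the ridge penalty used in~\cite{Forster,MC} we obtain the leading constant as well (Theorem~\ref{thm:ridge}). For example, with no penalty and a $T\times d$ design matrix $\X$ of rank $d$,
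\[
H-d\ln(1+H/d)-4d\;\le\;V\;\le\;H+3d,\qquad H=\ln\frac{\det(\X^\top\X)}{\max_{|S|=d}\det(\X_S)^2},
\]
where $\X_S$ consists of the rows in $S$. The upper bound is achieved by a last-step min-max algorithm that puts suitable weights on future inputs. Under the normalization of~\cite{MC} these weights vanish. Forster's algorithm, which needs no advance knowledge of the inputs, is then within a factor $6$ of the min-max regret on every design. The results also cover non-stationary competitors, including those of~\cite{MC}.

\section{Problem Setting}
\label{sec:setting}

The learner is given the inputs $\x_1,\dots,\x_T$, which form the rows of $\X$. On round $t$ it predicts $\hat y_t\in\R$ and then receives a label $y_t\in[-1,1]$. Any other known bound on the labels is handled by rescaling.

We identify a competitor with its vector of predictions $f\in\R^T$. The competitors are described by a penalty $\Omega:\R^T\to[0,\infty]$ that is finite somewhere. The regret and the min-max regret are
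\[
R_T=\sum_{t=1}^T(y_t-\hat y_t)^2-L^*(y),\qquad
L^*(y)=\inf_{f}\big(\|y-f\|^2+\Omega(f)\big),\qquad
V=\inf_{\text{strategies}}\ \sup_{y\in[-1,1]^T}R_T .
\]
A class $\F\subset\R^T$ corresponds to its indicator penalty, which is $0$ on $\F$ and $\infty$ elsewhere. A penalty $\omega$ on weight vectors corresponds to $\Omega(f)=\inf\{\omega(\vu):\X\vu=f\}$. It suffices to consider deterministic strategies, since the mean of a random prediction has loss at most its expected loss.

We call $\Omega$ \emph{admissible} if it is convex and even, $\Omega(0)=0$, and
\begin{equation}
\Omega(sf)\le s^2\,\Omega(f)\qquad\text{for all } f \text{ and } 0<s\le1 .
\label{eq:adm}
\end{equation}
Indicators of symmetric convex sets, squared seminorms, and sums of these are admissible. Admissibility passes from $\omega$ to $\Omega$. Thus the definition covers ridge and kernel regression, unconstrained least squares, and regression over the ball of any norm.

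Throughout, $\eps$ is uniform on $\{-1,1\}^T$, and
\begin{equation}
Z=\E\exp\Big(\frac{T-L^*(\eps)}2\Big)=\E\sup_f M_f,\qquad
M_f=\exp\Big(\eps^\top f-\frac{\|f\|^2}{2}-\frac{\Omega(f)}{2}\Big).
\label{eq:Z}
\end{equation}
We write $\Rad(\F)=\E\sup_{f\in\F}\eps^\top f$, and $\ball(g,r)$ for the closed Euclidean ball. The least number of balls of radius $r$ with centers in $\F$ that cover $\F$ is $N(\F,r)$. A set is $r$-separated if its pairwise distances exceed $r$. A maximal $r$-separated subset of $\F$ is the set of centers of such a cover. Finally, $\clip(v)$ is the point of $[-1,1]$ nearest to $v$.

\section{An Approximate Min-Max Algorithm}
\label{sec:alg}

A last-step algorithm ignores the remaining rounds. Our algorithm fills them with fictitious labels $z_t,\dots,z_T\in\R$, charges the absolute loss on those labels, and integrates over them. Fix $\eta=1/18$. For $t=1,\dots,T+1$ define
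\begin{align}
J_t(z_t,\dots,z_T)&=\inf_f\Big[\eta\,\Omega(f)+\eta\sum_{s<t}(y_s-f_s)^2+\sum_{s\ge t}\Big(|z_s-f_s|+\eta\,(|f_s|-2)_+^2\Big)\Big],
\label{eq:J}\\
W_t&=2^{-(T-t+1)}\int e^{-J_t(z)}\,dz_t\cdots dz_T .\nonumber
\end{align}
The function $J_t$ is $1$-Lipschitz in the $\ell_1$ norm. Since $|z-v|+\eta(|v|-2)_+^2\ge|z|-2-\frac1{4\eta}$ for all real $z,v$, we have $J_t(z)\ge\|z\|_1-7T$. Hence $0<W_t<\infty$. The algorithm, which we call \texttt{IMM} (integrated min-max), predicts
\begin{equation}
\hat y_t=\frac{\int\chi(z_t)\,e^{-J_t(z)}\,dz}{\int e^{-J_t(z)}\,dz},
\qquad
\chi(z)=\begin{cases}z,&|z|\le1,\\ 2\sign(z),&|z|>1.\end{cases}
\label{eq:imm}
\end{equation}
Its regret is controlled by $W_1$, a number that does not depend on the labels.

\begin{theorem}
\label{thm:imm}
For every penalty and all labels in $[-1,1]$, the regret of \texttt{IMM} is at most $18\ln W_1$.
\end{theorem}

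The proof rests on a one-dimensional inequality, proved in \ref{app:step}.

\begin{lemma}
\label{lem:step}
Let $|y|\le1$ and $|\hat y|\le2$, and put $\kappa(z)=1+2\eta(y-\hat y)(\chi(z)-\hat y)$. Then $\kappa\ge0$, and for every $v\in\R$,
\[
e^{-\eta(y-v)^2}\le e^{-\eta(y-\hat y)^2}\cdot\frac12\int_\R\kappa(z)\,e^{-|z-v|-\eta(|v|-2)_+^2}\,dz .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:imm}]
The expressions minimized in $J_{t+1}$ and in $J_t$ differ only in the term of index $t$. Write $e^{-J_{t+1}}$ as a supremum over $f$, and apply Lemma~\ref{lem:step} with $(y,\hat y,v)=(y_t,\hat y_t,f_t)$. As $\kappa\ge0$, moving the supremum inside the integral gives
\[
e^{-J_{t+1}(z_{t+1},\dots,z_T)}\le e^{-\eta(y_t-\hat y_t)^2}\cdot\frac12\int\kappa(z_t)\,e^{-J_t(z_t,\dots,z_T)}\,dz_t .
\]
Now integrate over the other coordinates. By \eqref{eq:imm}, the factor $\kappa(z_t)$ has mean $1$ under the density proportional to $e^{-J_t}$. Therefore $W_{t+1}\le e^{-\eta(y_t-\hat y_t)^2}W_t$. Since $W_{T+1}=e^{-\eta L^*(y)}$, multiplying over $t$ yields $\eta R_T\le\ln W_1$.
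\end{proof}

\subsection{Computing the prediction}
\label{sec:compute}

Suppose $\Omega$ is convex and $\Omega(0)=0$. Then \eqref{eq:J} is a convex program, and $J_t$ is a convex function of $z$. Taking $f=0$ shows that $J_t(z)\le\|z\|_1+T$. So the density proportional to $e^{-J_t}$ is at most $e^{8T}$ times a product of Laplace densities. All but $\delta$ of its mass lies in the cube of radius $8T+\ln(T/\delta)$.

Given an evaluation oracle for a convex Lipschitz function $J$ on a cube, one can sample from the density proportional to $e^{-J}$ within total variation $\delta$, in time polynomial in the dimension, the radius, the Lipschitz constant and $1/\delta$~\cite{AK,LV}. Averaging $\chi(z_t)$ over samples therefore gives all the predictions \eqref{eq:imm} to within $\delta$, with probability $1-\delta$, using $\mathrm{poly}(T,1/\delta)$ operations and evaluations of \eqref{eq:J}. Errors do not propagate, because $J_t$ does not involve earlier predictions. They add at most $6T\delta$ to the regret.

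\subsection{A weighted last-step algorithm for the ridge penalty}
\label{sec:wls}

For $\omega(\vu)=b\|\vu\|^2$ with $b\ge0$ no sampling is needed. Let $\A=b\I+\X^\top\X$. If $b=0$ we restrict $\vu$ to the span of the inputs, so that $\A$ is invertible. We assume $\X\ne0$, and define the leverages and the effective dimension by
\[
h_t=\x_t^\top\A^{-1}\x_t\le1,\qquad k=\sum_t h_t=\tr(\I-b\A^{-1})\le d .
\]
Let $\lambda\in[0,\infty)^T$ minimize the convex and coercive function
\begin{equation}
\sum_t\lambda_t-\ln\det\Big(b\I+\sum_t\lambda_t\x_t\x_t^\top\Big),
\label{eq:design}
\end{equation}
and put
\[
\B=b\I+\sum_t\lambda_t\x_t\x_t^\top,\qquad D=\ln\frac{\det\A}{\det\B}.
\]
The optimality conditions of \eqref{eq:design} read
\begin{equation}
\x_t^\top\B^{-1}\x_t\le1,\quad\text{with equality if }\lambda_t>0 .
\label{eq:kkt}
\end{equation}
Since $\B\succeq\lambda_t\x_t\x_t^\top$, we have $\lambda_t\x_t^\top\B^{-1}\x_t\le1$, and hence $\lambda_t\le1$. It follows that
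\begin{equation}
b\I\preceq\B\preceq\A,\qquad \sum_t\lambda_t=\sum_t\lambda_t\x_t^\top\B^{-1}\x_t=\tr(\I-b\B^{-1})\le k .
\label{eq:mass}
\end{equation}

We give each future input the label $0$ and the weight $a_s=\lambda_s/2$. The last-step objective on round $t$ is then
\begin{align*}
G_t&=\sum_{s\le t}(y_s-\hat y_s)^2-\inf_{\vu}\Big(b\|\vu\|^2+\sum_{s\le t}(y_s-\x_s^\top\vu)^2+\sum_{s>t}a_s(\x_s^\top\vu)^2\Big)\\
&=\sum_{s\le t}(\hat y_s^2-2y_s\hat y_s)+\vb_t^\top\A_t^{-1}\vb_t ,
\end{align*}
where
\[
\A_t=b\I+\sum_{s\le t}\x_s\x_s^\top+\sum_{s>t}a_s\x_s\x_s^\top,\qquad \vb_t=\sum_{s\le t}y_s\x_s .
\]
Put $\tilde y_t=\x_t^\top\A_t^{-1}\vb_{t-1}$ and $\tau_t=\x_t^\top\A_t^{-1}\x_t$. The terms of $G_t$ that involve $y_t$ or $\hat y_t$ are $\hat y_t^2+2y_t(\tilde y_t-\hat y_t)+y_t^2\tau_t$. Their maximum over $|y_t|\le1$ is $\hat y_t^2+2|\tilde y_t-\hat y_t|+\tau_t$, which is smallest at
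\[
\hat y_t=\clip(\tilde y_t).
\]
We call this algorithm \texttt{WLS} (weighted last-step). After \eqref{eq:design} is solved it takes $O(d^2)$ operations per round. If $\|\x_t\|^2\le b$ for all $t$, then $\lambda=0$ satisfies \eqref{eq:kkt}, and \texttt{WLS} is Forster's algorithm.

\begin{theorem}
\label{thm:wls}
For all labels in $[-1,1]$, the regret of \texttt{WLS} is at most $D+3\sum_t\lambda_t\le D+3k$.
\end{theorem}

\begin{proof}
We have $G_0=0$ and $G_T=R_T$. Since $\A_t=\A_{t-1}+(1-a_t)\x_t\x_t^\top$, the Sherman--Morrison formula gives $\A_{t-1}^{-1}-\A_t^{-1}\succeq(1-a_t)\A_t^{-1}\x_t\x_t^\top\A_t^{-1}$. Hence
\[
G_t-G_{t-1}\le\tau_t+\big[\hat y_t^2+2|\tilde y_t-\hat y_t|-(1-a_t)\tilde y_t^2\big].
\]
If $|\tilde y_t|\le1$, the bracket equals $a_t\tilde y_t^2$. Otherwise it equals $2|\tilde y_t|-1-(1-a_t)\tilde y_t^2\le a_t/(1-a_t)$. In both cases it is at most $\lambda_t$.

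It remains to sum $\tau_t$. From $\A_t\succeq\A_0\succeq\B/2$ and \eqref{eq:kkt} we get $a_t\tau_t\le a_t\x_t^\top\A_0^{-1}\x_t\le\lambda_t$. Also $\det\A_{t-1}/\det\A_t=1-(1-a_t)\tau_t$, so
\[
\sum_t(1-a_t)\tau_t\le D+\ln\frac{\det\B}{\det\A_0}\le D+\tr\big(\A_0^{-1}(\B-\A_0)\big)
=D+\sum_ta_t\x_t^\top\A_0^{-1}\x_t\le D+\sum_t\lambda_t .
\]
Adding the three contributions and using \eqref{eq:mass} proves the theorem.
\end{proof}

\begin{Remark}
Both algorithms use the set of remaining inputs but not their order. Theorems~\ref{thm:imm} and~\ref{thm:wls} therefore hold even if the adversary decides on each round which unused input comes next. The lower bounds below hold for each fixed order, known to the learner.
\end{Remark}

\section{Analysis}
\label{sec:analysis}

We now show that no strategy does substantially better, whatever the design. We treat \texttt{IMM} first for admissible penalties (Theorem~\ref{thm:main}) and then for arbitrary bounded classes (Theorem~\ref{thm:bounded}). After that we turn to \texttt{WLS} (Theorem~\ref{thm:ridge}).

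\begin{theorem}
\label{thm:main}
There is a universal constant $C$ such that for every $T$ and every admissible penalty on $\R^T$,
\[
2\ln Z\;\le\;V\;\le\;18\ln W_1\;\le\;C\ln Z .
\]
\end{theorem}

The difficulty lies in the last inequality. It is sensitive to constants, because the factor $1/2$ in the exponent of \eqref{eq:Z} is critical. For the class of all constant functions, $\ln Z$ is the free energy of the Curie--Weiss model at its critical point, and equals $\frac14\ln T+O(1)$. A smaller factor would make it bounded, and a larger one would make it linear in $T$.

We use three lemmas. For a nonempty bounded set $\F\subset\R^T$, let
\[
\Lambda(\F)=\ln\Big(2^{-T}\int_{\R^T}e^{-\dist_1(z,\F)}\,dz\Big),
\]
where $\dist_1$ is the $\ell_1$ distance. For the indicator of a class $\F\subset[-1,1]^T$ this is exactly $\ln W_1$. The first lemma is proved in \ref{app:wills}.

\begin{lemma}
\label{lem:wills}
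(a) If $\F$ is convex and $s\ge1$, then $\Lambda(s\F)\le s\Lambda(\F)$.

(b) For every $\F$ and $r>0$,\quad $\Lambda(\F)\le\ln N(\F,r)+\sup_{g\in\F}\Rad\big(\F\cap\ball(g,r)\big)$.
\end{lemma}

In the next two lemmas $\Omega$ is admissible and $\zeta=\max\{1,\ln Z\}$. Put
\[
\psi(v)=\frac{v^2}{2}-\ln\cosh v,\qquad \Psi(f)=\sum_t\psi(f_t),
\]
so that $\E M_f=e^{-\Psi(f)-\Omega(f)/2}$. Since $\psi''=\tanh^2$, the function $\psi$ is convex and $\psi(v)\le\min\{v^4/12,\,v^2/2\}$. Consequently, for all $g,e\in\R^T$,
\begin{equation}
\Psi(g+e)\le\tfrac12\Psi(2g)+\tfrac12\Psi(2e)\le\tfrac23\|g\|_4^4+\|e\|^2 .
\label{eq:quartic}
\end{equation}

\begin{lemma}
\label{lem:pack}
Let $\Pk\subset\R^T$. Suppose that $\Psi(f)+\Omega(f)/2\le\zeta$ for all $f\in\Pk$, and that $\|f-g\|^2\ge40\zeta$ for all distinct $f,g\in\Pk$. Then $|\Pk|<e^{3\zeta}$.
\end{lemma}

\begin{proof}
Otherwise we may pass to a subset of exactly $n=\lceil e^{3\zeta}\rceil$ points. Summing over unordered pairs of distinct points,
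\[
\max_{f\in\Pk}M_f\ge\sum_{f\in\Pk}M_f-\sum_{\{f,g\}}\sqrt{M_fM_g},
\]
because each term other than the largest is cancelled by its pair with the largest. The inequality $\cosh v\le e^{v^2/2}$ gives $\E\sqrt{M_fM_g}\le e^{-\|f-g\|^2/8}\le e^{-5\zeta}$. Thus
\[
Z\ge n\Big(e^{-\zeta}-\frac{n-1}{2}\,e^{-5\zeta}\Big)\ge\frac12e^{2\zeta}>e^{\zeta},
\]
which contradicts the definition of $\zeta$.
\end{proof}

Lemma~\ref{lem:pack} only counts competitors with small $\Psi$. The learner must compete with all of
\[
\K=\{f:\Gamma(f)\le\zeta\},\qquad \Gamma(f)=\Omega(f)+\sum_t(|f_t|-2)_+^2,
\]
a bounded symmetric convex set on which $\Psi$ can be of order $T$. Shrinking $\K$ uniformly until $\Psi$ is small would cost a factor that depends on $T$. We instead shrink each scale of $\K$ by a different amount, and add the scales together.

\begin{lemma}
\label{lem:cover}
For $r=6000\sqrt\zeta$ we have $\ln N(\K,r)\le27\zeta$.
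\end{lemma}

\begin{proof}
For $j\ge0$ let $r_j=2^jr$, and let $\Pk_j$ be an $(r_j/2)$-separated subset of $\K\cap\ball(0,r_j)$ of largest size. For $g\in\K$, the map $f\mapsto(f-g)/2$ sends $\K\cap\ball(g,r_{j+1})$ into $\K\cap\ball(0,r_j)$. So every $r_j$-separated subset of $\K\cap\ball(g,r_{j+1})$ has at most $|\Pk_j|$ points. This gives $N(\K,r_j)\le|\Pk_j|\,N(\K,r_{j+1})$. Choosing $m$ with $N(\K,r_m)=1$, we obtain
\[
N(\K,r)\le\prod_{j<m}|\Pk_j| .
\]
Let $I$ be the set of indices $j<m$ in one residue class modulo $9$. It suffices to show that $\prod_{j\in I}|\Pk_j|<e^{3\zeta}$. To each choice of $f^j\in\Pk_j$, $j\in I$, associate the vector
\[
f=\sum_{j\in I}\theta_jf^j,\qquad\theta_j=\frac{2^{-2j/3}}{200}.
\]
We check that these vectors satisfy the hypotheses of Lemma~\ref{lem:pack}.

First we check separation. The numbers $\theta_jr_j=30\cdot2^{j/3}\sqrt\zeta$ grow by a factor $8$ from one element of $I$ to the next. If $j$ is the largest index at which two choices differ, the associated vectors are at distance at least
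\[
\theta_jr_j\Big(\frac12-2\sum_{i\ge1}8^{-i}\Big)=\frac3{14}\theta_jr_j\ge\frac{45}{7}\sqrt\zeta>\sqrt{40\zeta}.
\]

Next we bound $\Omega(f)$ and $\Psi(f)$. We have $\sum_{j\in I}\theta_j\le1/100$, so $\Omega(f)\le\zeta/100$ by convexity. Write $f^j=g^j+e^j$, where $g^j$ is the projection of $f^j$ onto $[-2,2]^T$. Then $\|e^j\|^2\le\zeta$ and $\|g^j\|_4^4\le4\|g^j\|^2\le4r_j^2$. For $g=\sum_{j\in I}\theta_jg^j$ and $e=\sum_{j\in I}\theta_je^j$ we get $\|e\|^2\le10^{-4}\zeta$ and
\[
\|g\|_4\le\frac{\sqrt{2r}}{200}\sum_{j\in I}2^{-j/6}\le\frac{\sqrt{2r}}{200\,(1-2^{-3/2})}\le0.008\sqrt{2r}.
\]
Hence $\|g\|_4^4\le0.6\,\zeta$. By \eqref{eq:quartic}, $\Psi(f)+\Omega(f)/2\le\zeta$, and Lemma~\ref{lem:pack} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose a strategy has regret at most $R$ on all labels. On the labels $\eps$ this says
\[
\frac{T-L^*(\eps)}{2}\le\frac R2+\sum_t\Big(\eps_t\hat y_t-\frac{\hat y_t^2}{2}\Big).
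\]
The prediction $\hat y_t$ depends only on earlier signs, and $\cosh v\le e^{v^2/2}$. So the exponential of the last sum has expectation at most $1$, and $Z\le e^{R/2}$. This proves the first inequality. The second is Theorem~\ref{thm:imm}.

For the third, we first bound $\Lambda(\K)$. Every $f\in\K\cap\ball(0,\sqrt\zeta)$ satisfies $\eps^\top f\le\ln M_f+\zeta$. By Jensen's inequality,
\[
\Rad\big(\K\cap\ball(0,\sqrt\zeta)\big)\le\ln Z+\zeta\le2\zeta .
\]
Let $r=6000\sqrt\zeta$ and $g\in\K$. The map $f\mapsto(f-g)/6000$ sends $\K\cap\ball(g,r)$ into $\K\cap\ball(0,\sqrt\zeta)$, so $\Rad(\K\cap\ball(g,r))\le12000\zeta$. Lemmas~\ref{lem:wills}(b) and~\ref{lem:cover} now give $\Lambda(\K)\le c\zeta$ with $c=12027$.

Next we pass from $\K$ to all competitors. By definition,
\[
W_1=2^{-T}\int\sup_f e^{-\|z-f\|_1-\eta\Gamma(f)}\,dz .
\]
The function $\Gamma$ satisfies \eqref{eq:adm}, so for an integer $j\ge1$ the bound $\Gamma(f)\le j^2\zeta$ implies $f\in j\K$. Split the supremum into the ranges $(j-1)^2\zeta\le\Gamma(f)\le j^2\zeta$. By Lemma~\ref{lem:wills}(a) and $\zeta\ge1$,
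\[
W_1\le\sum_{j\ge1}e^{\Lambda(j\K)-\eta(j-1)^2\zeta}
\le\sum_{j\ge1}\Big(e^{cj-\eta(j-1)^2}\Big)^{\zeta}
\le\Big(\sum_{j\ge1}e^{cj-\eta(j-1)^2}\Big)^{\zeta}.
\]
The last series converges. Thus $\ln W_1\le C_0\max\{1,\ln Z\}$ for a universal constant $C_0$.

Finally, apply this bound to the admissible penalty $(f^1,\dots,f^n)\mapsto\sum_i\Omega(f^i)$ on $\R^{nT}$. For this penalty $W_1$ and $Z$ become $W_1^n$ and $Z^n$. Dividing by $n$ and letting $n\to\infty$ gives $\ln W_1\le C_0\ln Z$.
\end{proof}

When the competitors stay away from the ends of the label range, neither symmetry nor convexity is needed, and the constants are explicit.

\begin{theorem}
\label{thm:bounded}
For every nonempty class $\F\subset[-1/2,1/2]^T$,
\[
\Lambda(\F)/12\;\le\;V\;\le\;18\,\Lambda(\F).
\]
The same holds with $24$ in place of $12$ for every convex class $\F\subset[-1,1]^T$ that contains $0$.
\end{theorem}

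\begin{proof}
The upper bound is Theorem~\ref{thm:imm}. Let $\F\subset[-1/2,1/2]^T$, fix a strategy whose regret is at most $R>0$ on all labels, and put $r=\sqrt{8R}$. We bound the two terms in Lemma~\ref{lem:wills}(b).

For $g\in\F$ consider the labels $y=g+\eps/2$. The expected loss of the learner is at least $T/4$, while $\|y-f\|^2=T/4-\eps^\top(f-g)+\|f-g\|^2$. Hence $\Rad(\F\cap\ball(g,r))\le R+r^2=9R$.

For $f\in\F$ let $P_f$ be the law of independent labels $y_t\in\{-1,1\}$ with means $f_t$. Let $p_t$ be the projection of $\hat y_t$ onto $[-1/2,1/2]$. Under $P_f$,
\[
\E\|p-f\|^2\le\E\|\hat y-f\|^2=\E\big(\|y-\hat y\|^2-\|y-f\|^2\big)\le R .
\]
So the event $\mathcal E_f=\{\|p-f\|^2\le2R\}$ has $P_f(\mathcal E_f)\ge1/2$. Let $Q$ be the law on $\{-1,1\}^T$ under which $y_t$ has conditional mean $p_t$. Bounding each conditional relative entropy by the $\chi^2$ divergence gives
\[
\mathrm{KL}(P_f\|Q)\le\E\sum_t\frac{(f_t-p_t)^2}{1-p_t^2}\le\frac{4R}{3}.
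\]
By data processing, $\mathrm{KL}(P_f\|Q)\ge\frac12\ln(1/Q(\mathcal E_f))-\ln2$. Hence $Q(\mathcal E_f)\ge\frac14e^{-8R/3}$. The events $\mathcal E_f$ are disjoint when $f$ ranges over an $r$-separated set, so $N(\F,r)\le4e^{8R/3}$.

We have shown that $\Lambda(\F)\le12R+\ln4$. Running the strategy $n$ times in succession gives regret at most $nR$ against the product class $\F^n$, and $\Lambda(\F^n)=n\Lambda(\F)$. Letting $n\to\infty$ removes the term $\ln4$.

In the convex case $\F/2\subset\F$, so $V\ge\Lambda(\F/2)/12\ge\Lambda(\F)/24$ by Lemma~\ref{lem:wills}(a).
\end{proof}

We return to the ridge penalty, with $D$ and $k$ as in Section~\ref{sec:wls}.

\begin{theorem}
\label{thm:ridge}
For every design and every $b\ge0$,
\begin{equation}
D-k\ln(1+D/k)-3k\;\le\;V\;\le\;D+3k .
\label{eq:ridge}
\end{equation}
Moreover $k\le V$ and $D\le6V$, so the regret of \texttt{WLS} is at most $9V$. If $\|\x_t\|^2\le\delta b$ for all $t$, where $0<\delta\le1$, then $D=\ln\det(\I+\X^\top\X/b)$ and
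\begin{equation}
\max\{1/6,\;1-5\delta\}\,D\;\le\;V\;\le\;D .
\label{eq:small}
\end{equation}
\end{theorem}

The lower bounds come from an adversary that runs its own recursive least squares filter, and draws each label with mean equal to the clipped prediction of the filter.

\begin{lemma}
\label{lem:adv}
Let $\Sig\succ0$ satisfy $\Sig^{-1}\succeq b\I$, and suppose that $\sigma_t^2=\x_t^\top\Sig\x_t\le\rho\le1/2$ for all $t$. Then
\[
V\ge(1-2\rho)\ln\det(\I+\Sig\X^\top\X)-4\rho^2\sum_{t:\,\x_t\ne0}e^{-1/(2\sigma_t^2)} .
\]
\end{lemma}

\begin{proof}
Let $\Sig_t=(\Sig^{-1}+\sum_{s\le t}\x_s\x_s^\top)^{-1}$, $q_t=\x_t^\top\Sig_t\x_t\le\rho$, and $\w_0=0$. On round $t$ put $m_t=\x_t^\top\w_{t-1}$, draw $y_t\in\{-1,1\}$ with conditional mean $\clip(m_t)$, and set
\[
\xi_t=y_t-\clip(m_t),\qquad e_t=m_t-\clip(m_t),\qquad \w_t=\w_{t-1}+\xi_t\Sig_t\x_t .
\]
Then $\w_t$ is a martingale, and every strategy has expected loss at least $\sum_t\E\xi_t^2$.

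To bound $L^*$, let $y'_t=y_t+e_t=m_t+\xi_t$. Completing the square, by induction on $t$, gives
\[
\vu^\top\Sig^{-1}\vu+\sum_{s\le t}(y'_s-\x_s^\top\vu)^2=\sum_{s\le t}(1-q_s)\xi_s^2+(\vu-\w_t)^\top\Sig_t^{-1}(\vu-\w_t)
\]
for all $\vu$. The residual $y'_t-\x_t^\top\w_T=\xi_t-\x_t^\top(\w_T-\w_{t-1})$ has mean zero given the first $t-1$ labels, and these labels determine $e_t$. Therefore $\E(y_t-\x_t^\top\w_T)^2=\E(y'_t-\x_t^\top\w_T)^2+\E e_t^2$. Using the competitor $\vu=\w_T$ and $b\I\preceq\Sig^{-1}$, we conclude that
\begin{equation}
V\ge\sum_tq_t\,\E\xi_t^2-\sum_t\E e_t^2 .
\label{eq:adv}
\end{equation}

Now $m_t=\sum_{s<t}(\x_t^\top\Sig_s\x_s)\xi_s$. Since $\Sig_s\x_s\x_s^\top\Sig_s\preceq\Sig_{s-1}-\Sig_s$, the squares of the coefficients sum to at most $\sigma_t^2$. Given the past, $\xi_s$ has mean zero and lies in an interval of length $2$. Thus $\E\xi_t^2\ge1-\E m_t^2\ge1-\rho$, and the Azuma--Hoeffding inequality gives
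\[
\E e_t^2\le\int_0^\infty4v\,e^{-(1+v)^2/(2\sigma_t^2)}\,dv\le4\sigma_t^4\,e^{-1/(2\sigma_t^2)} .
\]
Finally, $q_t\ge-(1-\rho)\ln(1-q_t)=(1-\rho)\ln(\det\Sig_{t-1}/\det\Sig_t)$. Substitute these estimates in \eqref{eq:adv}, and use $(1-\rho)^2\ge1-2\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ridge}]
The upper bounds are Theorem~\ref{thm:wls}. For the lower bounds we interpolate between $\B^{-1}$ and $\A^{-1}$, which makes the last sum in Lemma~\ref{lem:adv} proportional to $k$ rather than to $T$. Diagonalize the two matrices simultaneously, as $\A^{-1}=\mathbf U\mathbf U^\top$ and $\B^{-1}=\mathbf U\diag(\beta_i)\mathbf U^\top$. Here $\beta_i\ge1$ and $\sum_i\ln\beta_i=D$. For $0<\theta\le1$ let $\mS=\mathbf U\diag(\beta_i^{1-\theta})\mathbf U^\top$. By H\"older's inequality,
\begin{equation}
\x_t^\top\mS\x_t\le(\x_t^\top\B^{-1}\x_t)^{1-\theta}\,h_t^\theta .
\label{eq:holder}
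\end{equation}
Also $\mS^{-1}\succeq\B\succeq b\I$, so $\mS^{-1}+\X^\top\X\succeq\A$. The eigenvalues $\nu_i\ge0$ of $\mS\X^\top\X$ therefore satisfy
\begin{equation}
\sum_i\ln(1+\nu_i)\ge\ln\det(\mS\A)=(1-\theta)D,\qquad
\sum_i\frac{\nu_i}{1+\nu_i}\le\tr(\A^{-1}\X^\top\X)=k .
\label{eq:eig}
\end{equation}

Apply Lemma~\ref{lem:adv} with $\rho=\theta/2$ and $\Sig=\rho\mS$. By \eqref{eq:kkt} and \eqref{eq:holder}, $\sigma_t^2\le\rho h_t^\theta\le\rho$, and
\[
\frac1{2\sigma_t^2}\ge\frac{h_t^{-\theta}}{\theta}\ge\frac1\theta+\ln\frac1{h_t}.
\]
The subtracted term in the lemma is thus at most $\theta^2e^{-1/\theta}k\le k/e$. Concavity of the logarithm gives $\ln\frac{1+\rho\nu}{1+\nu}\ge\frac{\nu}{1+\nu}\ln\rho$. Together with \eqref{eq:eig} this yields $\ln\det(\I+\Sig\X^\top\X)\ge(1-\theta)D-k\ln(2/\theta)$, and so
\[
V\ge(1-2\theta)D-k\ln(2/\theta)-k/e .
\]
Take $\theta=k/(k+2D)$. Then $2\theta D\le k$ and $2/\theta\le4(1+D/k)$. Since $1+\ln4+1/e<3$, we obtain \eqref{eq:ridge}.

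On random signs every strategy has expected regret at least $\E(T-L^*(\eps))=\E\,\eps^\top\X\A^{-1}\X^\top\eps=k$, so $k\le V$. As $k\ln(1+D/k)$ is nondecreasing in $k$, \eqref{eq:ridge} gives $D/V\le4+\ln(1+D/V)$. This forces $D\le6V$.

Suppose now that $\|\x_t\|^2\le\delta b$, so that $\lambda=0$ and $\B=b\I$. It remains to prove $V\ge(1-5\delta)D$, and we may assume $\delta\le1/5$. Take $\theta=2\delta$, $\rho=\delta$ and $\Sig=\mS$. Now $h_t\le\delta$, and \eqref{eq:holder} gives $\sigma_t^2\le\delta(h_t/\delta)^\theta\le\delta$. Hence $1/(2\sigma_t^2)\ge1/\theta+\ln(\delta/h_t)$, and the subtracted term is at most $4\delta e^{-1/(2\delta)}k\le\delta k$. Here $k=\tr(\I-b\A^{-1})\le\ln\det(\A/b)=D$. Therefore $V\ge(1-2\delta)^2D-\delta D\ge(1-5\delta)D$.
\end{proof}

We record two consequences. The first makes $D$ explicit when there is no penalty. The second concerns the usual protocol, in which the inputs are not announced.

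\begin{corollary}
Let $b=0$, let $\X$ have rank $d$, and let $H=\ln(\det(\X^\top\X)/\Delta^2)$, where $\Delta=\max_{|S|=d}|\det\X_S|$. Then
\[
H-d\ln(1+H/d)-4d\le V\le H+3d .
\]
\end{corollary}

\begin{proof}
By \eqref{eq:mass}, $\sum_t\lambda_t=k=d$. Comparing $\lambda$ in \eqref{eq:design} with the indicator vector of a maximizing set $S$ gives $\det\B\ge\Delta^2$. By the Cauchy--Binet formula, $\det\B\le\Delta^2\sum_{|S|=d}\prod_{t\in S}\lambda_t\le\Delta^2d^d/d!\le\Delta^2e^d$. So $H-d\le D\le H$, and \eqref{eq:ridge} applies.
\end{proof}

\begin{corollary}
\label{cor:kernel}
Let $K$ be any positive semidefinite kernel on a set $\mathcal X$ with $K(x,x)\le\delta b$, where $b>0$ and $0<\delta\le1$. Penalize functions by $b$ times their squared kernel norm, and let the adversary choose both the inputs and the labels online. The min-max regret of this game lies between $\max\{1/6,1-5\delta\}\,\gamma_T$ and $\gamma_T$, where
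\[
\gamma_T=\sup_{x_1,\dots,x_T\in\mathcal X}\ln\det\big(\I+[K(x_s,x_t)]_{s,t}/b\big).
\]
\end{corollary}

\begin{proof}
Apply \eqref{eq:small} in the span of the feature vectors. The adversary may fix any design, which gives the lower bound. The upper bound holds because \texttt{WLS} with $\lambda=0$ does not use future inputs.
\end{proof}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}\hline
Result & Penalty & Regret bound & Matching lower bound\\\hline
Vovk~\cite{Vovk}, Forster~\cite{Forster} & ridge & $\ln\det(\I+\X^\top\X/b)$ & particular designs\\
Bartlett et al.~\cite{BKMTW} & none & backward recursion & exact, on compatible designs\\
Gaillard et al.~\cite{GGHS} & none & $d\ln(1+T/d)+d$ & worst design, leading term\\
Theorem~\ref{thm:ridge} & ridge or none & $D+3k$ & every design, within $k\ln(1+D/k)+6k$\\
Theorem~\ref{thm:main} & any admissible & $C\ln Z$ & every design, constant factor\\
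Theorem~\ref{thm:bounded} & any class in $[-\frac12,\frac12]^T$ & $18\Lambda(\F)$ & every design, constant factor\\\hline
\end{tabular}
\caption{Regret bounds for labels in $[-1,1]$, and the designs on which they are shown to be tight.}
\label{tab:bounds}
\end{table}

Table~\ref{tab:bounds} places these bounds beside earlier ones. By \eqref{eq:ridge}, the worst-case regret of \texttt{WLS} is $(1+o(1))V$ whenever $D/k\to\infty$. By \eqref{eq:small}, the same is true whenever $\delta\to0$, in any dimension.

Both ends of \eqref{eq:ridge} are attained up to $O(k)$, already for $d=1$ and $b=0$. On the constant design $D=\ln T$, while $V=\ln T-\ln\ln T+o(1)$ by Takimoto and Warmuth~\cite{TWgauss}. On the design $x_t=\sqrt{t/T}$ we have $D\le\ln T$ and $V\ge\ln T-5$ (\ref{app:examples}). The weights cannot be dropped either. On the design $x_t=2^t$ with $b\le1$, the regret of \texttt{WLS} is below $4$, whereas that of Forster's algorithm can be linear in $T$ (\ref{app:examples}).

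\section{Non-Stationary Competitors}
\label{sec:nonstat}

A sequence of weight vectors $\vu_1,\dots,\vu_T$ makes the predictions $f_t=\x_t^\top\vu_t$, which are linear in the sequence. Our results therefore apply to any admissible penalty on sequences.

Moroshko and Crammer~\cite{MC} use the penalty $b\|\bar\vu\|^2+c\sum_t\|\vu_t-\bar\vu\|^2$, minimized over a reference vector $\bar\vu$. They assume $\|\x_t\|\le1$ and $1/b+1/c\le1$. Under the same assumptions we obtain the min-max regret for each design.

\begin{corollary}
Let $b,c>0$, $\delta=1/b+1/c\le1$, and $\|\x_t\|\le1$ for all $t$. For the penalty above, $\max\{1/6,1-5\delta\}D\le V\le D$, where
\[
D=\sum_{t}\ln\Big(1+\frac{\|\x_t\|^2}{c}\Big)+\ln\det\Big(\I+\frac1b\sum_t\frac{\x_t\x_t^\top}{1+\|\x_t\|^2/c}\Big).
\]
The upper bound is attained without knowing the inputs in advance.
\end{corollary}

\begin{proof}
In the variables $\sqrt b\,\bar\vu$ and $\sqrt c\,(\vu_t-\bar\vu)$ the problem is ridge regression with parameter $1$. The new inputs have Gram matrix $\mathbf K=\X\X^\top/b+\diag(\|\x_t\|^2)/c$, whose diagonal entries are at most $\delta$. So \eqref{eq:small} holds with $D=\ln\det(\I+\mathbf K)$. Factoring out the diagonal matrix $\I+\diag(\|\x_t\|^2)/c$ and using Sylvester's determinant identity gives the stated expression.
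\end{proof}

Thus a term of order $T/c$, which appears in the bound of~\cite{MC}, is unavoidable on every sequence of unit inputs. Stronger notions of drift are covered too. The penalty $b\|\vu_1\|^2+c\sum_t\|\vu_{t+1}-\vu_t\|^2$ is a ridge penalty in the increments, so Theorem~\ref{thm:ridge} applies to it. A path-length constraint $\sum_t\|\vu_{t+1}-\vu_t\|\le P$, in any norm and with or without a bound on $\vu_1$, defines a symmetric convex set. By Theorem~\ref{thm:main}, \texttt{IMM} is within a constant factor of the min-max regret for this set on every design.

\section{Related Work}

Logarithmic regret bounds for linear regression go back to Foster~\cite{Foster}, Vovk~\cite{Vovk}, and Azoury and Warmuth~\cite{AW}. The last-step principle is due to Forster~\cite{Forster} and to Takimoto and Warmuth~\cite{TWlast}. Moroshko and Crammer~\cite{MC} weight the past examples, and so replace the bound on the labels by the largest loss of the competitor. Their bounds adapt to easy labels, whereas ours are worst-case over the labels and adapt to the design.

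Takimoto and Warmuth~\cite{TWgauss} solved the full game on the constant design. Bartlett et al.~\cite{BKMTW} extended the solution to compatible designs, and Malek and Bartlett~\cite{MB} to certain constrained adversarial designs. The idea of weighting future inputs comes from~\cite{BKMTW}, where the weights are given by a backward recursion. Gaillard et al.~\cite{GGHS} and Qian et al.~\cite{QRZ} use regularizers and priors built from the Gram matrix. Our weights solve a D-optimal design problem~\cite{KW}, and the comparison of its value with the largest subdeterminant follows Nikolov~\cite{Nikolov}. Some knowledge of the inputs is necessary when there is no penalty: Chen et al.~\cite{CQRZ} rule out sublinear regret that is uniform over both competitors and unannounced inputs when $d\ge2$. The adversary of Lemma~\ref{lem:adv} is modeled on the one for the constant design~\cite{TWgauss,AABR}, and its analysis uses the ridge regression identity found in~\cite{AW,ZK}.

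Rakhlin and Sridharan~\cite{RS14} bound the min-max regret of general classes from both sides by offset Rademacher complexities, and they allow adversarial inputs. Those complexities contain a supremum over adaptive centering sequences, which they evaluate up to logarithmic factors under entropy growth conditions. The quantities $Z$ and $\Lambda$ contain no such supremum. The first inequality of Theorem~\ref{thm:main} is an instance of the known passage from regret bounds to exponential moment bounds~\cite{RS17}. Our contribution is its converse.

The closest result in spirit is that of Mourtada~\cite{Mourtada}. He identifies the min-max regret of Gaussian location models under the logarithmic loss with the logarithm of the Wills functional, and characterizes it by covering numbers and local Gaussian widths. Our $\Lambda$ is the $\ell_1$ analogue of that quantity, and Lemma~\ref{lem:wills} adapts arguments from~\cite{Mourtada,McMullen,AHY}. In our game the labels are bounded, so Rademacher averages replace Gaussian widths, and unbounded classes have finite regret.

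\texttt{IMM} is a relaxation algorithm in the sense of Rakhlin et al.~\cite{RSS}. Its potential is a Shtarkov integral~\cite{Shtarkov} for Laplace noise, and its linearization step resembles the reduction of portfolio selection to coding by Ordentlich and Cover~\cite{OC}. The relative entropy argument in Theorem~\ref{thm:bounded}, and the comparison of global and local packings that opens Lemma~\ref{lem:cover}, are standard~\cite{YB}.

\section{Summary and Conclusions}

We determined the min-max regret of online regression with bounded labels, up to a universal constant factor, for every design and every admissible penalty, and gave one algorithm that attains it. For the ridge penalty we found the leading term, and showed that a last-step min-max algorithm achieves it once future inputs are weighted correctly.

The constant $C$ produced by our proof is very large. The class of constant functions shows that $C\ge4$, and we do not know the best value. The running time of \texttt{IMM} is polynomial but not practical. It also remains open whether a formula like that of Theorem~\ref{thm:main} holds for general norms when the adversary chooses the inputs online; Corollary~\ref{cor:kernel} gives the value of that game for kernels only.

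\appendix

\section{Proof of Lemma~\ref{lem:step}}
\label{app:step}

For all $z$ we have $(y-\hat y)(\chi(z)-\hat y)\ge-(y-\chi(z))^2/4\ge-9/4$, so $\kappa\ge3/4$.

Let $\phi(v)=\frac12\int\chi(z)e^{-|z-v|}dz$, an odd function with values in $[-2,2]$. Suppose first that $|v|\le1$. A Laplace variable centered at $v$ has conditional mean $2$ given that it exceeds $1$, and conditional mean $-2$ given that it is below $-1$. Hence $\phi(v)=v$.

Suppose next that $v>1$. The function $2-\chi(z)$ vanishes for $z>1$, and $e^{-|z-v|}=e^{1-v}e^{-|z-1|}$ for $z\le1$. Hence $2-\phi(v)=e^{1-v}(2-\phi(1))=e^{1-v}$, so $y\le1\le\phi(v)\le\min\{v,2\}$. The case $v<-1$ is symmetric. In all cases $\phi(v)$ lies between $y$ and $v$, and
\begin{equation}
(y-v)^2\ge(y-\phi(v))^2+(v-\phi(v))^2\ge(y-\phi(v))^2+(|v|-2)_+^2 .
\label{eq:soft}
\end{equation}

The function $p\mapsto e^{-\eta(y-p)^2}$ is concave where $(y-p)^2\le1/(2\eta)=9$, and in particular on $[-2,2]$. Its tangent at $\hat y$ gives
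\[
e^{-\eta(y-\phi(v))^2}\le e^{-\eta(y-\hat y)^2}\big(1+2\eta(y-\hat y)(\phi(v)-\hat y)\big)
=e^{-\eta(y-\hat y)^2}\cdot\frac12\int\kappa(z)e^{-|z-v|}\,dz .
\]
Combining this with \eqref{eq:soft} proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:wills}}
\label{app:wills}

Let $\F$ be convex. The set $\{(f,s):s\ge0,\ f\in s\F\}$ is convex, so $\dist_1(z,s\F)$ is jointly convex in $(z,s)$ for $s\ge0$. Pr\'ekopa's theorem~\cite{Prekopa} states that marginals of log-concave functions are log-concave. Hence $s\mapsto\Lambda(s\F)$ is concave on $[0,\infty)$. It vanishes at $s=0$, which proves (a), and also shows that $\Lambda(\F)$ is at most the right derivative at $0$.

If no coordinate of $z$ is zero, then for all small $s>0$,
\[
\dist_1(z,s\F)=\|z\|_1-s\sup_{f\in\F}\sign(z)^\top f .
\]
For every $z$ we have $|\dist_1(z,s\F)-\|z\|_1|\le s\sup_{f\in\F}\|f\|_1$. Under the density $2^{-T}e^{-\|z\|_1}$ the vector $\sign(z)$ is uniform on $\{-1,1\}^T$. By dominated convergence, the derivative at $0$ is $\Rad(\F)$. Thus $\Lambda(\F)\le\Rad(\F)$. This extends to non-convex sets, since taking the convex hull does not decrease $\Lambda$ and does not change $\Rad$.

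Finally, if $\F=\bigcup_i\F_i$, then $e^{-\dist_1(z,\F)}\le\sum_ie^{-\dist_1(z,\F_i)}$, so $e^{\Lambda(\F)}\le\sum_ie^{\Rad(\F_i)}$. Taking $\F_i=\F\cap\ball(g_i,r)$ for a smallest cover gives (b). \qed

\section{Two One-Dimensional Designs}
\label{app:examples}

\paragraph{The design $x_t=\sqrt{t/T}$ with $b=0$}
Here $\A=(T+1)/2$, and $\B\ge1$ by \eqref{eq:kkt}, so $D\le\ln T$. As in~\cite{GGHS}, we use the van Trees inequality~\cite{GL}. For a smooth prior density that vanishes at the ends of its interval, it bounds the mean squared error of any estimator from below by the reciprocal of the sum of the Fisher information of the prior and the mean Fisher information of the data.

Draw $u$ from the density $2\cos^2(\pi u)$ on $[-1/2,1/2]$, whose Fisher information is $4\pi^2$. Given $u$, draw independent labels $y_t\in\{-1,1\}$ with means $ux_t$. For $s<t$, the Fisher information of $y_s$ is $x_s^2/(1-u^2x_s^2)\le x_s^2/(1-x_t^2/4)$. Therefore every strategy has expected regret at least
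\[
\sum_t\E(\hat y_t-ux_t)^2\ge\sum_t\Big(1-\frac{x_t^2}4\Big)q_t,\qquad q_t=\frac{x_t^2}{4\pi^2+\sum_{s<t}x_s^2}.
\]
We have $\sum_tq_t\ge\sum_t\ln(1+q_t)\ge\ln(T/(8\pi^2))$. Also $q_t\le2/(t+1)$, so $\sum_tq_tx_t^2/4\le1/2$. Hence $V\ge\ln T-5$.

\paragraph{The design $x_t=2^t$ with $b\le1$}
Here $\A\le4^{T+1}/3$, and $\B\ge4^T$ by \eqref{eq:kkt}. So $D+3k\le\ln(4/3)+3<4$. Now run Forster's algorithm on the labels $y_t=(-1)^t$. By induction, $\vb_t$ has the sign of $y_t$ and $2^{t-1}\le|\vb_t|\le2^t$. Also $b+\sum_{s\le t}x_s^2\le4^{t+1}/3$. For $t\ge2$ the prediction therefore has the wrong sign and magnitude at least $3/16$. Since $L^*(y)\le T$, the regret is at least $3(T-1)/8$.

\begin{thebibliography}{99}

\bibitem{AABR} J.~Abernethy, A.~Agarwal, P.~L. Bartlett, and A.~Rakhlin. A stochastic view of optimal regret through minimax duality. In \emph{COLT}, 2009.

\bibitem{AHY} D.~Alonso-Guti\'errez, M.~A. Hern\'andez Cifre, and J.~Yepes Nicol\'as. Further inequalities for the (generalized) Wills functional. \emph{Communications in Contemporary Mathematics}, 23, 2021.

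\bibitem{AK} D.~Applegate and R.~Kannan. Sampling and integration of near log-concave functions. In \emph{STOC}, 1991.

\bibitem{AW} K.~S. Azoury and M.~K. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. \emph{Machine Learning}, 43(3):211--246, 2001.

\bibitem{BKMTW} P.~L. Bartlett, W.~M. Koolen, A.~Malek, E.~Takimoto, and M.~K. Warmuth. Minimax fixed-design linear regression. In \emph{COLT}, 2015.

\bibitem{CBL} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem{CQRZ} F.~Chen, J.~Qian, A.~Rakhlin, and N.~Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.

\bibitem{Forster} J.~Forster. On relative loss bounds in generalized linear regression. In \emph{FCT}, 1999.

\bibitem{Foster} D.~P. Foster. Prediction in the worst case. \emph{Annals of Statistics}, 19(2):1084--1090, 1991.

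\bibitem{GGHS} P.~Gaillard, S.~Gerchinovitz, M.~Huard, and G.~Stoltz. Uniform regret bounds over $\R^d$ for the sequential linear regression problem with the square loss. In \emph{ALT}, 2019.

\bibitem{GL} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1:59--79, 1995.

\bibitem{KW} J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics}, 12:363--366, 1960.

\bibitem{LV} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures and Algorithms}, 30(3):307--358, 2007.

\bibitem{MB} A.~Malek and P.~L. Bartlett. Horizon-independent minimax linear regression. In \emph{NeurIPS}, 2018.

\bibitem{McMullen} P.~McMullen. Inequalities between intrinsic volumes. \emph{Monatshefte f\"ur Mathematik}, 111:47--53, 1991.

\bibitem{MC} E.~Moroshko and K.~Crammer. Weighted last-step min-max algorithm with improved sub-logarithmic regret. arXiv:1301.6058, 2013.

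\bibitem{Mourtada} J.~Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv:2303.07279, 2023.

\bibitem{Nikolov} A.~Nikolov. Randomized rounding for the largest simplex problem. In \emph{STOC}, 2015.

\bibitem{OC} E.~Ordentlich and T.~M. Cover. The cost of achieving the best portfolio in hindsight. \emph{Mathematics of Operations Research}, 23(4):960--982, 1998.

\bibitem{Prekopa} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum}, 34:335--343, 1973.

\bibitem{QRZ} J.~Qian, A.~Rakhlin, and N.~Zhivotovskiy. Refined risk bounds for unbounded losses via transductive priors. arXiv:2410.21621, 2024.

\bibitem{RSS} A.~Rakhlin, O.~Shamir, and K.~Sridharan. Relax and randomize: from value to algorithms. In \emph{NIPS}, 2012.

\bibitem{RS14} A.~Rakhlin and K.~Sridharan. Online non-parametric regression. In \emph{COLT}, 2014.

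\bibitem{RS17} A.~Rakhlin and K.~Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. In \emph{COLT}, 2017.

\bibitem{Shtarkov} Y.~M. Shtarkov. Universal sequential coding of single messages. \emph{Problems of Information Transmission}, 23(3), 1987.

\bibitem{TWlast} E.~Takimoto and M.~K. Warmuth. The last-step minimax algorithm. In \emph{ALT}, 2000.

\bibitem{TWgauss} E.~Takimoto and M.~K. Warmuth. The minimax strategy for Gaussian density estimation. In \emph{COLT}, 2000.

\bibitem{Vovk} V.~Vovk. Competitive on-line statistics. \emph{International Statistical Review}, 69:213--248, 2001.

\bibitem{YB} Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates of convergence. \emph{Annals of Statistics}, 27(5):1564--1599, 1999.

\bibitem{ZK} F.~Zhdanov and Y.~Kalnishkan. An identity for kernel ridge regression. \emph{Theoretical Computer Science}, 473:157--178, 2013.

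\end{thebibliography}

\end{document}
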